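# A Short Proof of the Divergence Expansion for a Poisson Source Learnt from One Count

Claude

*Autonomous unpublished manuscript*

**Abstract:** A single Poisson count, combined with an exponential or flat prior on the rate, yields a Bayesian predictive distribution for the next count. Tiňo expanded the expected Kullback–Leibler divergence from the source to this distribution in powers of the rate, taking the asymptotic series of the Poisson entropy as given. We give a proof that assumes no such series. The second derivative of the entropy is an average of inverse moments, and one first-order recurrence for these moments produces every coefficient together with an error bound valid at all rates. Stirling's formula, central moments, tail estimates and asymptotics of integrals are not needed. We also supply a factor $\log_2 e$ that is missing from the printed higher order terms.

**Keywords:** Poisson distribution; Bayesian prediction; expected Kullback–Leibler divergence; Poisson entropy; inverse moments

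## 1. Introduction

When an experiment cannot be repeated, a model for its counts has to be built from one observation. Audic and Claverie [1] proposed averaging all Poisson distributions against the posterior under a flat prior. Tiňo showed that for large rates the resulting model is, on average, about half a bit away from the source [2]. His main theorem in [3] (Theorem 4) extends this to exponential priors and expands the expected divergence with error $O(\lambda^{-4})$, where $\lambda$ is the rate.

A proof of that theorem has two tasks:

1. Express the expected divergence through the entropy $H(\lambda)$ of the source. We do this with a single identity for the likelihood ratio.
2. Expand $H(2\lambda)-H(\lambda)$. This is the difficult part, and in [3] it is settled by quoting the entropy series. We derive it from a recurrence.

Section 2 describes the model and the earlier arguments. The proof occupies Sections 3 and 4 and relies on no cited result. Section 5 compares it with its predecessors.

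## 2. Prediction from One Count: The Model and Earlier Proofs

### 2.1. The Predictive Distribution

Write $P(x|\lambda)=e^{-\lambda}\lambda^x/x!$ for $\lambda>0$. Under a prior proportional to $e^{-\beta\lambda}$, $\beta\ge0$, the predictive distribution of a count $y$ after observing $x$ is

$$
P_R(y|x,\beta)=\binom{x+y}{y}\frac{(\beta+1)^{x+1}}{(\beta+2)^{x+y+1}}. \tag{1}
$$

The case $\beta=0$ is the Audic–Claverie model. The quantity studied in [3] is the expected divergence in bits,

$$
\mathcal E_G(\lambda;\beta)=\sum_{x,y\ge0}P(x|\lambda)\,P(y|\lambda)\,\log_2\frac{P(y|\lambda)}{P_R(y|x,\beta)}. \tag{2}
$$

### 2.2. Earlier Routes to the Expansion

The proof in [3] rests on the series (in nats)

$$
H(\lambda)=\frac12\ln(2\pi e\lambda)-\frac1{12\lambda}-\frac1{24\lambda^2}-\frac{19}{360\lambda^3}+O(\lambda^{-4}).
$$

One can obtain it by establishing an integral representation of $H$ and evaluating the integral asymptotically [4,5] (see [6] for such representations). It also follows from a general series of Ramanujan, whose justification uses Taylor expansion, central moments and tail estimates [7].

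The most elementary derivation we know is that of Adell, Lekuona and Yu [8]. They differentiate $H$, enclose the resulting expected logarithm between two Taylor bounds, and evaluate those bounds by a recursion for the central moments.

We take the differentiation step from [8]. Writing a predictive risk as the integral of such a derivative is also a method of Komaki [9]. Li [10] differentiates once more, as we do, to bound the risk under the Jeffreys prior. Our other ingredient, the recurrence (7) below, is due to Chao and Strawderman [11] and is iterated over positive integer shifts by Audenaert [12]. It is a form of the classical recurrence used to expand the incomplete gamma function.

Our contribution is to apply this recurrence to $H''$ and continue it to negative non-integer shifts, where its own coefficients cancel the poles of the remainder.

## 3. First and Second Derivatives of the Poisson Entropy

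Let $N$ have distribution $P(\cdot|\lambda)$. For any $f$ of at most polynomial growth on the non-negative integers,

$$
E[Nf(N)]=\lambda\,E[f(N+1)],\qquad \frac{d}{d\lambda}E[f(N)]=E[f(N+1)-f(N)]. \tag{3}
$$

The first identity follows from $nP(n|\lambda)=\lambda P(n-1|\lambda)$. The second follows by differentiating $e^{-\lambda}\sum_n f(n)\lambda^n/n!$, in which the power series converges everywhere.

The entropy in nats is $H(\lambda)=-E[\ln P(N|\lambda)]=\lambda-\lambda\ln\lambda+E[\ln N!]$. Differentiating twice with (3) gives

$$
H'(\lambda)=E\left[\ln\frac{N+1}{\lambda}\right],\qquad
H''(\lambda)=E\left[\ln\frac{N+2}{N+1}\right]-\frac1\lambda=\int_0^1E\left[\frac1{N+1+u}\right]du-\frac1\lambda. \tag{4}
$$

Define

$$
p_1(u)=u,\qquad p_{k+1}(u)=(k-u)\,p_k(u),\qquad c_k=\int_0^1p_k(u)\,du. \tag{5}
$$

Up to sign, the $c_k$ are the classical Cauchy numbers.

**Theorem 1** *For every $\lambda>0$ and every integer $m\ge2$,*

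$$
\left|H'(\lambda)-\sum_{k=1}^{m-1}\frac{c_k}{k\,\lambda^k}\right|\le\frac{(m-1)!}{\lambda^m}. \tag{6}
$$

Proof: For real non-integer $a$, put

$$
r(a)=E\left[\frac N{N+a}\right]=\lambda\,E\left[\frac1{N+1+a}\right],
$$

where the two expressions agree by (3). Using first one and then the other,

$$
r(a)=1-a\,E\left[\frac1{N+a}\right]=1-\frac a\lambda\,r(a-1). \tag{7}
$$

Let $0<u<1$. Applying (7) at $a=u,u-1,\dots,u-m+1$ gives the exact formula

$$
1-r(u)=\sum_{k=1}^{m-1}\frac{p_k(u)}{\lambda^k}+\frac{p_m(u)\,r(u-m)}{\lambda^m}. \tag{8}
$$

Every integer is at distance at least $u(1-u)$ from $u$, so $|N+u-m|\ge u(1-u)$. The first equality in (7) therefore yields

$$
u(1-u)\,|r(u-m)|\le u(1-u)+(m-u)\le m.
$$

Since $0\le p_m(u)\le(m-1)!\,u(1-u)$, the last term of (8) is at most $m!/\lambda^m$ in absolute value. By (4), the left side of (8) integrates over $(0,1)$ to $-\lambda H''(\lambda)$. Hence

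$$
\left|H''(\lambda)+\sum_{k=1}^{m-1}\frac{c_k}{\lambda^{k+1}}\right|\le\frac{m!}{\lambda^{m+1}}. \tag{9}
$$

To fix the constant of integration, take $z=(N+1)/\lambda$ in $1-1/z\le\ln z\le z-1$. We have $E[z]=1+1/\lambda$ and $E[1/z]=\sum_{n\ge0}P(n+1|\lambda)\le1$, so $0\le H'(\lambda)\le1/\lambda$. Thus $H'$ vanishes at infinity, and integrating (9) from $\lambda$ to $\infty$ gives (6). □

## 4. Expected Divergence of $P_R(y|x,\beta)$ from the Poisson Source

We can now prove Tiňo's theorem, to all orders and with an explicit remainder.

**Theorem 2** *For every $\lambda>0$, $\beta\ge0$ and integer $m\ge2$,*

$$
\begin{aligned}
\mathcal E_G(\lambda;\beta)={}&\log_2\frac{\beta+2}{\beta+1}-\frac12+\lambda\left[2\log_2\frac{\beta+2}2-\log_2(\beta+1)\right]\\
&-(\log_2e)\left[\sum_{k=2}^{m-1}\frac{c_k}{k(k-1)\,\lambda^{k-1}}\left(1-\frac1{2^{k-1}}\right)+R_m(\lambda)\right],
\end{aligned} \tag{10}
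$$

*where $R_m(\lambda)$ does not depend on $\beta$ and $|R_m(\lambda)|\le(m-2)!/\lambda^{m-1}$.*

Proof: By the definition of the Poisson distribution,

$$
P(x|\lambda)\,P(y|\lambda)=P(x+y|2\lambda)\binom{x+y}{y}2^{-(x+y)}.
$$

In particular, the sum $x+y$ of the two independent counts in (2) is Poisson with mean $2\lambda$. Combining this identity with (1),

$$
\frac{P(y|\lambda)}{P_R(y|x,\beta)}=\frac{P(x+y|2\lambda)}{P(x|\lambda)}\cdot\frac{\beta+2}{\beta+1}\left(\frac{\beta+2}2\right)^{x+y}(\beta+1)^{-x}.
$$

Take logarithms and then expectations. All terms grow at most polynomially in $x$ and $y$, so the sums converge absolutely, and

$$
(\ln2)\,\mathcal E_G(\lambda;\beta)=H(\lambda)-H(2\lambda)+\ln\frac{\beta+2}{\beta+1}+\lambda\left[2\ln\frac{\beta+2}2-\ln(\beta+1)\right]. \tag{11}
$$

Since $c_1=1/2$, integrating (6) from $\lambda$ to $2\lambda$ gives

$$
H(2\lambda)-H(\lambda)=\frac{\ln2}2+\sum_{k=2}^{m-1}\frac{c_k}{k(k-1)\,\lambda^{k-1}}\left(1-\frac1{2^{k-1}}\right)+R_m(\lambda),
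$$

with $|R_m(\lambda)|\le(m-1)!\int_\lambda^{2\lambda}s^{-m}\,ds\le(m-2)!/\lambda^{m-1}$. Substitution into (11) proves (10). □

For $m=2$ the sum in (10) is empty and $|R_2(\lambda)|\le1/\lambda$. This is the first assertion of Theorem 4 in [3], Equation (24) there.

For the second assertion, take $m=5$. From (5),

$$
p_2=u-u^2,\qquad p_3=2u-3u^2+u^3,\qquad p_4=6u-11u^2+6u^3-u^4,
$$

so $c_2=1/6$, $c_3=1/4$ and $c_4=19/30$. The last bracket in (10) becomes

$$
\frac1{12\lambda}\left(1-\frac12\right)+\frac1{24\lambda^2}\left(1-\frac1{2^2}\right)+\frac{19}{360\lambda^3}\left(1-\frac1{2^3}\right)+R_5(\lambda),\qquad|R_5(\lambda)|\le\frac6{\lambda^4}.
$$

This is Equation (25) of [3], with one correction of units. That equation prints the leading terms in bits and the three inverse powers in nats. The factor $\log_2e$ in (10) is necessary: by Theorem 2, omitting it causes an error of $(\log_2e-1)/(24\lambda)+O(\lambda^{-2})$.

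## 5. Discussion and Conclusion

The proof uses the two identities (3), the inequality $\ln z\le z-1$ and integration of powers. It covers the whole range of $\lambda$ and $\beta$ in [3], including the entropy asymptotics that are quoted there.

The nearest alternative is to combine (11) with Proposition 1 of [8]. To reach the error $O(\lambda^{-4})$, that route needs upper and lower Taylor inequalities of degree nine. It involves the Poisson central moments up to order ten, their recursion and a bound on their degrees. The higher coefficients must then be collected from several moments, because fluctuations of size $\sqrt\lambda$ make two Taylor terms necessary for each power of $1/\lambda$.

Formula (8) replaces all of these steps. Each use of the recurrence gains one full power of $1/\lambda$ and gives its coefficient in final form, so the longest computation required for the theorem of [3] is the integral of a quartic. The remainder is controlled by the distance from $u$ to the integers, with no information about where $N$ is concentrated. In contrast to the approach through integral representations, there is also no singular integral to evaluate asymptotically.
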